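# Scenario optimization beyond compression: an exact identity for the risk, and the rules that obey it

Claude

*Autonomous unpublished manuscript*

**Abstract—** A decision is computed from $N$ independent scenarios, and the same scenarios are to be used to evaluate the risk that given cost levels are exceeded. The sharp distribution-free results of the scenario approach, such as the ordered Dirichlet law of min-max optimization, need the decision to be determined by only part of the sample. We replace this requirement with *agreement*: any two different samples give the same leave-one-out classification to at least one of the scenarios in which they differ. We prove that agreement is necessary and sufficient for an exact identity, summed over all sample sizes, between leave-one-out frequencies and risks. For fixed $N$, the identity yields the Chernoff and Hoeffding bounds of an independent test set of size $N$, with the failure probability multiplied by at most $e\sqrt N$.

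When solutions are unique, agreement holds for convex min-max problems and for non-degenerate scenario programs. It also holds for convex programs that penalize a scalar affine residual, at the levels where the penalty is minimal, provided that at these levels the penalty is differentiable or the residual has no atom. The one-sided coverage of ridge, expectile and (without atoms) quantile regression can therefore be certified from the training data in any dimension, with no boundedness, moment or stability assumption, even when every scenario influences the solution.

**Index Terms—** Scenario approach, distribution-free risk, leave-one-out, quantile regression, unique sink orientations.

## I. INTRODUCTION

We study a decision $x^*$ computed from scenarios $\delta^{(1)},\dots,\delta^{(N)}$, drawn independently from an unknown probability $\mathbb P$ on a measurable space $\Delta$. A new instance $\delta$ produces a cost $f(x^*,\delta)$, and the *risk* of a level $l$ is the probability that this cost exceeds $l$. The question is whether the scenarios that produced $x^*$ can also be trusted to measure its risks.

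For the min-max decision, with $f$ convex in $x\in\mathbb R^d$, Carè, Garatti and Campi [10], [11] gave a complete answer. If the solution is unique and the costs have no atoms, the risks of the empirical costs, from the $(d+1)$-th largest on, have an ordered Dirichlet distribution. The reason is that at most $d+1$ scenarios determine $x^*$, so that the others can act as test data. This mechanism, called *compression*, also underlies the Beta law of [7], the risk-complexity theory of [8], [14], and the recent developments in [5], [6], [9].

Many decisions cannot be compressed. A basic example is

$$\min_{x\in\mathscr X}\; c(x)+\sum_{i=1}^N\psi\big(f(x,\delta^{(i)}),\delta^{(i)}\big).\tag{1}$$

Here $\mathscr X$ is a convex subset of a real vector space of any dimension, $c:\mathscr X\to\mathbb R$ is convex, $f(\cdot,\delta)$ is real-valued and affine, and $\psi(\cdot,\delta):\mathbb R\to\mathbb R$ is convex. Table I lists some instances. Typically, removing any one scenario changes the solution, and then compression bounds say nothing.

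TABLE I. SOME INSTANCES OF (1), WITH $r_\pm=\max\{\pm r,0\}$.

| Problem | $f(x,\delta)$ | $\psi(r)$ | Risk of level $0$ |
|---|---|---|---|
| Ridge, kernel ridge, elastic net | Residual | $r^2$ | Under-prediction |
| Expectile regression | Residual | $\tau r_+^2+(1-\tau)r_-^2$ | Miscoverage |
| Quantile regression, newsvendor | Demand minus order | $\tau r_++(1-\tau)r_-$ | Stock-out |
| Linear tracking control | Final output minus target | Convex, minimal at $0$ | Overshoot |

The other tools available for (1) have their own limits. Uniform convergence gives errors of order $\sqrt{d/N}$. Stability arguments [4], [18] require that one scenario have little effect on the predictions, and they need a margin or a density bound to handle a threshold. The theory of [12] for least squares is distribution-free, but it concerns mean coverage. For quantile regression, Gibbs, Cherian and Candès [16] showed that the leave-one-out coverage can be read from the dual variables, and proved its consistency in a proportional asymptotic regime under distributional assumptions. For arbitrary algorithms, leave-one-out methods admit no distribution-free guarantee conditional on the sample [2].

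This paper isolates a property, *agreement*, which the classical scenario programs share with (1). Theorem 1 shows that agreement is equivalent to an exact identity between leave-one-out frequencies and risks. Theorem 2 converts the identity into finite-sample bounds, and Theorem 3 proves agreement for (1).

As an instance, let (1) have unique solutions and let $\psi$ be differentiable and minimal at $0$. If $K$ is the number of positive training residuals and $R$ is the probability that a new residual is positive, then for every $\mathbb P$,

$$\mathbb P^N\{|R-K/N|\ge t\}\le 2e\sqrt N\,e^{-2Nt^2}.\tag{2}$$

Neither the dimension nor the strength of the regularization appears, and the exponent is that of an independent test set.

Two bodies of earlier work supply ingredients. Our identity has the form of a Girsanov identity for Poisson processes. Such identities are known for stopping sets (see [23]) and, more generally, under Privault's sufficient condition that points do not influence each other cyclically [19]. Agreement, in the case of two labels, is the Szabó–Welzl criterion for a unique sink orientation of the cube [22]. Complementarity problems and convex programs are known to generate such orientations [21], [15], [13], and the parity argument in our converse is related to [3]. To our knowledge, the equivalence of the two notions and the resulting bounds for (1) are new.

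*Structure of the paper.* Section II states and discusses the results. Section III gives an example, and Section IV contains the proofs.

## II. MAIN RESULTS

We describe a decision by the way it classifies scenarios. For example, the label of $\delta$ may record the two cost levels between which $f(x^*,\delta)$ falls.

**Definition 1 (Rule and labels):** Let $\mathscr L$ be a countable set. A *rule* assigns a label $\sigma(S,\delta)\in\mathscr L$ to every finite, possibly empty, list of scenarios $S$ and every $\delta\in\Delta$. It is jointly measurable and does not depend on the order of $S$. Given a *pool* $\delta^{(1)},\dots,\delta^{(n)}$, a set $T\subseteq[n]=\{1,\dots,n\}$ and $i\in[n]$, put

$$\sigma_i(T)=\sigma\big((\delta^{(j)})_{j\in T\setminus\{i\}},\,\delta^{(i)}\big).$$

The *empirical labels* of $S_N=(\delta^{(1)},\dots,\delta^{(N)})$ are the leave-one-out labels $\sigma_i=\sigma_i([N])$. ∗

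**Definition 2 (Risk):** For a measurable $h:\Delta\times\mathscr L\to[0,1]$, the *risk* and the *empirical risk* are

$$R=\int h(\delta,\sigma(S_N,\delta))\,\mathbb P(\mathrm d\delta),\qquad \hat R=\frac1N\sum_{i=1}^Nh(\delta^{(i)},\sigma_i).\qquad *$$

**Condition 1 (Agreement):** For every $n$ and $\mathbb P^n$-almost every pool, whenever $T,T'\subseteq[n]$ are distinct, some $i$ in the symmetric difference $T\triangle T'$ satisfies $\sigma_i(T)=\sigma_i(T')$. ∗

The two decisions may be far apart and may classify most scenarios differently. Only a reversal of *all* the labels in $T\triangle T'$ is excluded.

**Theorem 1:** A rule satisfies Condition 1 if and only if, for every bounded measurable $u:\Delta\times\mathscr L\to[0,\infty)$,

$$\sum_{N=0}^\infty\frac1{N!}\,\mathbb E\left[\prod_{i=1}^Nu(\delta^{(i)},\sigma_i)\;\exp\Big(-\int u(\delta,\sigma(S_N,\delta))\,\mathbb P(\mathrm d\delta)\Big)\right]=1.\tag{3}$$

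∗

If the rule ignores $S_N$, the scenarios are true test data and (3) is the exponential series. Theorem 1 determines the rules for which this formula survives when the same data are used for design.

Let $c_N=N!\,e^N/N^N\le e\sqrt N$, and let $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

**Theorem 2:** Under Condition 1, for every $N\ge1$, $p\in(0,1)$ and $q\in[0,1]$,

$$\begin{aligned}\mathbb P^N\{\hat R\le q,\ R\ge p\}&\le c_N\,e^{-N\mathrm{kl}(q\|p)}\quad\text{if }q\le p,\\ \mathbb P^N\{\hat R\ge q,\ R\le p\}&\le c_N\,e^{-N\mathrm{kl}(q\|p)}\quad\text{if }q\ge p.\end{aligned}\tag{4}$$

Moreover, for every $t>0$,

$$\mathbb P^N\{|R-\hat R|\ge t\}\le2c_N\,e^{-2Nt^2}.\tag{5}$$

∗

We now turn to (1). Fix levels $l_1<\dots<l_m$, with $m\ge1$, **each of which minimizes $\psi(\cdot,\delta)$ for every $\delta$**. In Table I the single level is $0$; several levels are available when the penalty has a dead zone.

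**Condition 2:** For every finite list $S$, including the empty one, (1) has a unique solution $x_S$, and $(S,\delta)\mapsto f(x_S,\delta)$ is measurable. ∗

The function $c$ is the same for all lists. It may be chosen in view of the intended sample size.

**Condition 3:** For each $j$, either $\psi(\cdot,\delta)$ is differentiable at $l_j$ for every $\delta$, or $\mathbb P\{f(x,\delta)=l_j\}=0$ for every $x\in\mathscr X$. ∗

Write $x^*=x_{S_N}$ and $r_i=f(x^*,\delta^{(i)})$. By *multipliers* we mean numbers $\alpha_i\in\partial\psi(r_i,\delta^{(i)})$ such that $x^*$ minimizes $c+\sum_i\alpha_if(\cdot,\delta^{(i)})$ over $\mathscr X$.

**Theorem 3:** Under Conditions 2 and 3, the rule

$$\sigma(S,\delta)=\big(\operatorname{sign}(f(x_S,\delta)-l_j)\big)_{j=1,\dots,m}$$

satisfies Condition 1, so that (3), (4) and (5) hold. Almost surely, $\sigma_i=(\operatorname{sign}(r_i-l_j))_j$ unless $r_i$ equals a level at which $\psi(\cdot,\delta^{(i)})$ is not differentiable. In all cases, for any multipliers, almost surely

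$$\sigma_i=\big(\operatorname{sign}(r_i+\alpha_i-l_j)\big)_j.\tag{6}$$

∗

Thus the empirical labels come from a single solution of (1). For differentiable penalties nothing is assumed about $\mathbb P$, and (2) follows. For quantile regression, (6) is the dual-sign relation observed in [16].

### A. Practical use of the theorems

*Post-experiment analysis.* Let $h$ be an indicator and fix $\beta\in(0,1)$. For each of the $2N$ possible pairs of a value of $\hat R$ and a direction of deviation, apply (4) with right-hand side $\beta/(2N)$. Then, with confidence $1-\beta$,

$$\mathrm{kl}(\hat R\|R)\le\frac1N\ln\frac{2Nc_N}{\beta}.\tag{7}$$

This is a two-sided interval for the risk. Since $h$ may depend on $\delta$, the risk within a prescribed subpopulation can be treated too.

*Experiment design.* Suppose that a design is accepted when $\hat R\le q$, and that a risk of $p>q$ or more is unacceptable. It suffices to choose $N$ with $c_Ne^{-N\mathrm{kl}(q\|p)}\le\beta$. If $M$ prescribed penalties or regularizers are tried on the same data, replace $\beta$ by $\beta/M$.

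### B. Some theoretical properties

*Exact laws for a random sample size.* The meaning of (3) is clearest when the number of scenarios is Poisson.

**Corollary 1:** Assume Condition 1. Let $S$ and $S'$ be independent samples from $\mathbb P$, with independent Poisson sizes of mean $\lambda$, and let $E\subseteq\Delta\times\mathscr L$ be measurable. Keep the scenarios of $S$ with $(\delta^{(i)},\sigma_i)\in E$, and the scenarios $\delta'$ of $S'$ with $(\delta',\sigma(S,\delta'))\notin E$. Together they form a Poisson process of intensity $\lambda\mathbb P$.

If $K$ is the number kept from $S$ and $R$ is the risk for $h=\mathbb 1_E$, then

$$\mathbb E[K-\lambda R]=0,\qquad\mathbb E[(K-\lambda R)^2]=\lambda\,\mathbb E[R].\qquad *$$

For example, take the training points above a kernel ridge fit and the fresh points on or below it. Their union is an exact Poisson sample from $\mathbb P$.

*Connection with compression.* The classical settings satisfy Condition 1.

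**Proposition 1:** Each of the following rules, assumed measurable, satisfies Condition 1.

(a) The decision $x_S$ is the unique minimizer of $c(x)$ subject to $x\in\mathscr X_\delta$ for all $\delta\in S$, and $\sigma(S,\delta)=\mathbb 1\{x_S\notin\mathscr X_\delta\}$. The program is non-degenerate: almost surely, the support scenarios (those whose removal changes the solution) alone give the same solution.

(b) For nonempty $S$, the decision $x_S$ is the unique minimizer of $\max_{\delta\in S}f(x,\delta)$ over a convex subset of $\mathbb R^d$, with $f$ convex in $x$. The label locates $\delta$ among the cost levels of [10]:

$$\sigma(S,\delta)=\max\big\{d+1,\ 1+\#\{\delta'\in S:f(x_S,\delta')>f(x_S,\delta)\}\big\},$$

with $\sigma(\emptyset,\delta)=d+1$. ∗

Where compression applies, its specialized bounds can be sharper than Theorem 2. The one-sided bounds in [6], [8] also cover degenerate programs, which need not satisfy Condition 1.

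*Non-convex rules.* What matters in Theorem 3 is that a scenario lying on the level does not pull on the decision. Convexity can be replaced by continuity.

**Proposition 2:** Let $\sigma(S,\delta)=\operatorname{sign}f(x_S,\delta)$ be a rule, with $f$ arbitrary and $\mathbb P\{f(x,\delta)=0\}=0$ for all $x$. Suppose that, for every pool, the decisions $x_T$ computed from its subsets extend to decisions $x(\omega)$, $\omega\in[0,1]^n$, with $x(\mathbb 1_T)=x_T$, such that:

1. each map $\omega\mapsto f(x(\omega),\delta^{(i)})$ is continuous;
2. if $f(x(\omega),\delta^{(i)})=0$, setting $\omega_i$ to zero leaves $x(\omega)$ unchanged.

Then Condition 1 holds, and almost surely $\sigma_i=\operatorname{sign}f(x^*,\delta^{(i)})$. ∗

This covers equations $G(x)+\sum_i\omega_if(x,\delta^{(i)})z(x,\delta^{(i)})=0$, with $G$, $f$ and $z$ continuous in $x$, that have exactly one root in a fixed compact set for every $\omega$. Nonlinear least squares and instrumental-variable methods lead to equations of this form.

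*Non-unique solutions.* Suppose that $\mathscr X$ is closed in a Hilbert space, $c$ is lower semicontinuous, $f(\cdot,\delta)$ is continuous, and (1) always has minimizers. If the no-atom alternative of Condition 3 holds at every level, then Condition 1 also holds for the minimum-norm minimizer, provided that it defines a measurable rule (Section IV-C). This includes the lasso and minimum-norm interpolation. Here the empirical labels are those of Definition 1, and (6) is not claimed.

*Limits.* The restriction to levels that minimize $\psi$ cannot be dropped. Let $\psi$ be convex and differentiable with $\psi'(l)\ne0$. Take $\mathscr X=\mathbb R$, $f(x,\delta)=x$ and

$$c(x)=(x-l)^2-(N-\tfrac12)\psi'(l)\,x.$$

With $n$ scenarios, the objective has derivative $(n-N+\frac12)\psi'(l)$ at $l$. The solutions for $n=N$ and $n=N-1$ lie on opposite sides of $l$, so $|R-\hat R|=1$ at this level.

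We do not know whether the factor $c_N$ must grow with $N$. Its effect on the rate disappears if a few scenarios are left unused. Draw the sample size from a Poisson law of mean $N$, conditioned not to exceed $N$; this discards $O(\sqrt N)$ scenarios on average. The conditioning event has probability at least $1/2$, so Corollary 1 gives $\mathbb E[(K/N-R)^2]\le2/N$.

## III. EXAMPLE

Let $\delta=(a,y)$, where the demand $y$ has a continuous conditional distribution given the features $a$. An ordering policy is chosen in the reproducing kernel Hilbert space of a kernel $k$ by solving

$$\min_x\ \frac\gamma2\|x\|^2+\sum_{i=1}^N\Big[\tau\big(y_i-x(a_i)\big)_++(1-\tau)\big(y_i-x(a_i)\big)_-\Big],$$

with $\gamma>0$ and $0<\tau<1$. The solution is $x^*=\gamma^{-1}\sum_i\alpha_ik(\cdot,a_i)$, where the $\alpha_i$ are multipliers. By (6), the empirical stock-out risk is $K/N$, where $K$ counts the positive $\alpha_i$.

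Counting the stock-outs in the training set would be wrong. Take $k(a,a')=\mathbb 1\{a=a'\}$, let $a$ and $y$ be independent and uniform on $[-1,1]$, and let $\gamma<\min\{\tau,1-\tau\}$. The policy interpolates the data and shows no stock-out, while $R=1/2$. The multipliers are $\alpha_i=\gamma y_i$, and their signs give the right answer.

Now take $N=3000$, $\beta=10^{-6}$, and accept a policy if $K\le150$. Here $c_N\approx137.3$ and $\mathrm{kl}(0.05\|0.079)\approx0.00658$. By (4), the probability of accepting a policy with risk $7.9\%$ or more is below $10^{-6}$. This holds for any fixed kernel, $\gamma$ and $\tau$. With 3000 *additional* test scenarios and the same acceptance count, the Chernoff bound would give $7.4\%$.

## IV. PROOFS

### A. Proof of Theorem 1

Fix a pool of $n$ scenarios. For nonempty $W\subseteq[n]$ and $s\in\mathscr L^W$, let

$$D_W(s)=\sum_{T\subseteq W}(-1)^{|T|}\prod_{i\in W}\mathbb 1\{\sigma_i(T)=s_i\}.$$

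**Lemma 1:** The pool has the property required in Condition 1 if and only if every $D_W(s)$ is zero. ∗

*Proof:* Let $\chi_i:\mathscr L\to\{\pm1\}$ be arbitrary functions, possibly constant. For disjoint $A,C\subseteq[n]$ with $A\ne\emptyset$, define $\Phi_{A,C}:2^A\to\{\pm1\}^A$ and $F(A,C)$ by

$$\Phi_{A,C}(B)_i=(-1)^{\mathbb 1\{i\in B\}}\chi_i(\sigma_i(C\cup B)),\qquad F(A,C)=\sum_{B\subseteq A}\prod_{i\in A}\Phi_{A,C}(B)_i.$$

Assume agreement. If $B\ne B'$, some $i\in B\triangle B'$ has the same label for $C\cup B$ and $C\cup B'$. The $i$-th coordinates of $\Phi_{A,C}(B)$ and $\Phi_{A,C}(B')$ are then opposite. So $\Phi_{A,C}$ is injective, hence bijective, and

$$F(A,C)=\sum_{z\in\{\pm1\}^A}\prod_iz_i=0.$$

Each indicator $\mathbb 1\{\cdot=s_i\}$ is the average of two $\pm1$-valued functions. Thus $D_W(s)$ is an average of quantities $F(W,\emptyset)$, and it vanishes.

Conversely, assume that every $D_W(s)$ vanishes. Take $W=A\cup C$, multiply $D_W(s)$ by $\prod_{i\in A}\chi_i(s_i)$, and sum over $s$. This gives

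$$\sum_{C'\subseteq C}(-1)^{|C'|}F(A,C')=0.$$

By induction on $|C|$, every $F(A,C)$ is zero, for every choice of the $\chi_i$. For nonempty $A'\subseteq A$ it follows that

$$\sum_{B\subseteq A}\prod_{i\in A'}\Phi_{A,C}(B)_i=\sum_{B'\subseteq A\setminus A'}F(A',C\cup B')=0.$$

So all nonconstant Fourier–Walsh coefficients of $z\mapsto\#\Phi_{A,C}^{-1}(z)$ vanish. This function is therefore constant, and $\Phi_{A,C}$ is a bijection.

Suppose that $T\ne T'$ disagree at every index of $A=T\triangle T'$. Put $C=T\cap T'$ and choose $\chi_i$ with $\chi_i(\sigma_i(T))=-\chi_i(\sigma_i(T'))$ for $i\in A$. Then $\Phi_{A,C}(T\cap A)=\Phi_{A,C}(T'\cap A)$, a contradiction. ■

Now expand the exponential in (3), and write the $M$-th power of the integral as an expectation over $M$ further scenarios. The left-hand side becomes

$$\sum_{N,M\ge0}\frac{(-1)^M}{N!\,M!}\,\mathbb E\prod_{i=1}^{N+M}u\big(\delta^{(i)},\sigma_i([N])\big).$$

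This series converges absolutely because $u$ is bounded. By symmetry, $[N]$ may be replaced by any subset of $[N+M]$ of size $N$. Grouping the terms with $N+M=n$ gives $1+\sum_{n\ge1}(-1)^nH_n(u)/n!$, where

$$H_n(u)=\mathbb E\sum_{s\in\mathscr L^n}D_{[n]}(s)\prod_{i=1}^nu(\delta^{(i)},s_i).$$

Under Condition 1, Lemma 1 gives $H_n(u)=0$, which proves (3).

Conversely, assume (3). Replacing $u$ by $tu$, $t\ge0$, and comparing powers of $t$ gives $H_n(u)=0$ for all $n\ge1$. Fix $s\in\mathscr L^n$ and measurable sets $E_1,\dots,E_n\subseteq\Delta$, and take

$$u(\delta,\ell)=\sum_{j=1}^nt_j\,\mathbb 1\{\delta\in E_j,\ \ell=s_j\},\qquad t_j\ge0.$$

By symmetry, the coefficient of $t_1\cdots t_n$ in $H_n(u)$ is

$$n!\,\mathbb E\Big[D_{[n]}(s)\prod_i\mathbb 1_{E_i}(\delta^{(i)})\Big].$$

Hence the bounded function $D_{[n]}(s)$ integrates to zero over every measurable rectangle, and so it vanishes almost surely. There are countably many $s$, and the argument applies to every subpool $W$. Lemma 1 now gives Condition 1. ■

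### B. Proofs of Theorem 2 and Corollary 1

The terms of (3) are nonnegative, so the $N$-th is at most $1$. Take $u=N\kappa e^{\theta h}$, with $\kappa>0$ and $\theta\in\mathbb R$, and use $e^{\theta h}\le1+(e^\theta-1)h$. We obtain

$$\mathbb E\exp\Big(N\big[\theta\hat R+\ln\kappa+1-\kappa\big(1+(e^\theta-1)R\big)\big]\Big)\le c_N.\tag{8}$$

For (4), let $\kappa=1/(1+(e^\theta-1)p)$, with $\theta\le0$ for the first event and $\theta\ge0$ for the second. On the event in question, the square bracket in (8) is at least $\theta q-\ln(1+(e^\theta-1)p)$. The supremum of this expression over the allowed $\theta$ is $\mathrm{kl}(q\|p)$, and Markov's inequality gives (4).

For (5), let $\theta\ne0$ and $\kappa=\theta/(e^\theta-1)$. The bracket becomes $\theta(\hat R-R)-(\kappa-1-\ln\kappa)$. With $p=1/\theta-1/(e^\theta-1)\in(0,1)$, we have

$$\kappa-1-\ln\kappa=\ln\big(1+(e^\theta-1)p\big)-\theta p\le\theta^2/8,$$

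by Hoeffding's lemma [17] for a Bernoulli variable. Hence $\mathbb E\,e^{N\theta(\hat R-R)}\le c_Ne^{N\theta^2/8}$. Markov's inequality with $\theta=\pm4t$ gives (5). ■

For Corollary 1, let $v:\Delta\to[0,1]$ be measurable, and evaluate $\mathbb 1_E$ at $(\delta,\sigma(S,\delta))$ inside integrals. Given $S$, the product of $v$ over the retained scenarios of $S'$ has mean $\exp(-\lambda\int(1-v)\mathbb 1_{E^c}\,\mathrm d\mathbb P)$. Put $u=\lambda(v\mathbb 1_E+\mathbb 1_{E^c})$, so that

$$\int u\,\mathrm d\mathbb P=\lambda-\lambda\int(1-v)\mathbb 1_E\,\mathrm d\mathbb P.$$

The product of $v$ over all retained scenarios then has mean $\exp(-\lambda\int(1-v)\,\mathrm d\mathbb P)$ times the left-hand side of (3). This is the generating functional of the stated Poisson process.

Finally, (3) with $u=\lambda e^{\theta\mathbb 1_E}$ reads $\mathbb E\exp(\theta K-\lambda(e^\theta-1)R)=1$. Since $K$ has all exponential moments, we may differentiate once and twice at $\theta=0$. This gives the two moment formulas. ■

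### C. Proof of Theorem 3

Fix a pool. Write $f_i=f(\cdot,\delta^{(i)})$, $\psi_i=\psi(\cdot,\delta^{(i)})$ and $r_i^T=f_i(x_T)$. If $i\notin T$, then $\delta^{(i)}$ is independent of the scenarios in $T$. Thus, almost surely, $r_i^T\ne l_j$ for all $i\notin T$ and all levels with the no-atom property. The rest of the proof is deterministic.

*Step 1: multipliers.* Let $Q$ be the convex hull of the finitely many solutions $x_T$. The functions $\psi_i$ are finite everywhere. Hence the sum and chain rules for subgradients [20, Theorems 23.8 and 23.9] apply on the finite-dimensional affine hull of $Q$. They give $\alpha_i^T\in\partial\psi_i(r_i^T)$, $i\in T$, such that

$$x_T\ \text{ minimizes }\ c+\sum_{i\in T}\alpha_i^Tf_i\ \text{ over }Q.\tag{9}$$

Any multipliers over $\mathscr X$ are also an admissible choice in (9). We claim that

$$U\subseteq T\ \text{ and }\ \alpha_i^T=0\text{ for all }i\in T\setminus U\quad\Longrightarrow\quad x_U=x_T.\tag{10}$$

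Indeed, the subgradient inequality and (9) give

$$c(x_U)+\sum_{i\in U}\psi_i(r_i^U)\ge c(x_U)+\sum_{i\in U}\big[\psi_i(r_i^T)+\alpha_i^T(r_i^U-r_i^T)\big]\ge c(x_T)+\sum_{i\in U}\psi_i(r_i^T),$$

and uniqueness yields (10).

*Step 2: comparison of two samples.* Apply (9) for $T$ at the point $x_{T'}$, and for $T'$ at the point $x_T$, and add. An index $i\in T\cap T'$ contributes $(\alpha_i^T-\alpha_i^{T'})(r_i^{T'}-r_i^T)$, which is nonpositive because $\partial\psi_i$ is monotone. Therefore

$$\sum_{i\in T\setminus T'}\alpha_i^T(r_i^{T'}-r_i^T)+\sum_{i\in T'\setminus T}\alpha_i^{T'}(r_i^T-r_i^{T'})\ge0.\tag{11}$$

*Step 3: labels.* Let $i\in T$. If $\alpha_i^T=0$, then $r_i^{T\setminus\{i\}}=r_i^T$ by (10).

If $\alpha_i^T>0$, then $r_i^T\ge l_m$ because $l_m$ minimizes $\psi_i$. This inequality is strict if $\psi_i$ is differentiable at $l_m$. By (11) with $T'=T\setminus\{i\}$, we have $r_i^{T\setminus\{i\}}\ge r_i^T$. Under either alternative of Condition 3, it follows that $r_i^{T\setminus\{i\}}>l_m$. So $\sigma_i(T)=(+1,\dots,+1)$.

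Symmetrically, $\alpha_i^T<0$ gives $r_i^T\le l_1$, strictly in the differentiable case, and $\sigma_i(T)=(-1,\dots,-1)$. This proves both formulas for the empirical labels.

*Step 4: agreement.* Suppose that $T\ne T'$ disagree at every index of $T\triangle T'$. Let $i\in T\setminus T'$ have $\alpha_i^T>0$. By Step 3 and disagreement,

$$r_i^{T'}\le l_m\le r_i^T.$$

The first inequality is strict in the no-atom case, and the second is strict in the differentiable case. So the term of $i$ in (11) is negative. The same holds for negative multipliers, and for indices in $T'\setminus T$.

By (11), all multipliers indexed by $T\triangle T'$ must therefore vanish. We may assume that some $i\in T\setminus T'$ exists. Then (10) gives

$$x_{T\setminus\{i\}}=x_T=x_{T\cap T'}=x_{T'}.$$

Hence $\sigma_i(T)=\sigma_i(T')$, a contradiction. ■

For the minimum-norm variant in Section II-B, add $\eta\|x\|^2$ to $c$. The solutions become unique and converge in norm to the minimum-norm minimizers as $\eta\downarrow0$, by the standard theorem on Tikhonov regularization [1]. Almost surely, the finitely many limiting values $r_i^T$ with $i\notin T$ avoid the levels. For small $\eta$, the regularized values then avoid the levels too and give the same labels. Steps 1–4 apply to the regularized program and prove agreement.

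### D. Proof of Proposition 1

(a) For $i\in T$, we have $\sigma_i(T)=1$ exactly when $i$ is of support for $T$. Suppose that $T\ne T'$ disagree throughout $T\triangle T'$. Then $x_{T'}$ satisfies every support constraint of $T$, either because that constraint is in $T'$ or by disagreement. By non-degeneracy, $c(x_{T'})\ge c(x_T)$. The reverse inequality holds by symmetry, and uniqueness gives $x_T=x_{T'}$.

This point also solves the program for $T\cup T'$, whose support scenarios must lie in $T\cap T'$. By non-degeneracy, it solves the program for every set between $T\cap T'$ and $T\cup T'$. All labels on $T\triangle T'$ are then $0$ for both samples, a contradiction.

(b) For nonempty $T$, let $v_T$ be the optimal value, and call $i\in T$ *active* if $f(x_T,\delta^{(i)})=v_T$. We use three facts.

- If $x\ne x_T$, some active $i$ has $f(x,\delta^{(i)})>v_T$. Otherwise, by convexity, points near $x_T$ on the segment towards $x$ would also be optimal.
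- Removing an inactive scenario leaves the solution unchanged. This follows from the first fact.
- An active $i$ has $\sigma_i(T)=d+1$. Indeed, if another scenario of $T$ had a higher cost at $x_{T\setminus\{i\}}$, that point would solve the program for $T$, with $i$ inactive.

Let $T\ne T'$. If one set is empty, any active index of the other gives agreement. Otherwise, if $x_T\ne x_{T'}$, assume $v_T\ge v_{T'}$. Some active $i\in T$ has $f(x_{T'},\delta^{(i)})>v_{T'}$. Then $i\notin T'$, and both its labels are $d+1$.

If $x_T=x_{T'}$, take $i\in T\triangle T'$ of highest cost at this point. The scenarios of strictly higher cost are the same in $T$ and $T'$. If $i$ is active in its own sample, both labels are $d+1$. If it is inactive, its removal preserves the solution, and again the labels coincide. ■

### E. Proof of Proposition 2

Write $r_i(\omega)=f(x(\omega),\delta^{(i)})$. Almost surely, $r_i(\mathbb 1_T)\ne0$ whenever $i\notin T$.

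Fix disjoint $A\ne\emptyset$ and $C$, and a vector $z\in\{\pm1\}^A$. Hold the weights outside $A$ at $\mathbb 1_C$. By Brouwer's theorem, the continuous map

$$\omega_i\mapsto\min\{1,\max\{0,\ \omega_i-z_ir_i(\omega)\}\},\qquad i\in A,$$

has a fixed point. There, $\omega_i=0$ if $z_ir_i>0$, and $\omega_i=1$ if $z_ir_i<0$.

If some $r_i$ with $i\in A$ were zero, we could set the corresponding weights to zero one at a time without changing the decision. This would produce $r_i(\mathbb 1_T)=0$ with $i\notin T$, which is excluded. So the fixed point is $\mathbb 1_{C\cup B}$ for some $B\subseteq A$, and

$$z_i=(-1)^{\mathbb 1\{i\in B\}}\operatorname{sign}r_i(\mathbb 1_{C\cup B}),\qquad i\in A.$$

As a function of $B$, the right-hand side thus takes all $2^{|A|}$ values $z$, and so it is injective.

For $A=\{i\}$, this says that adding scenario $i$ does not change the sign of its own residual. Hence $\sigma_i(T)=\operatorname{sign}r_i(\mathbb 1_T)$ for all $i$ and $T$. For $A=T\triangle T'$ and $C=T\cap T'$, injectivity at the complementary sets $T\cap A$ and $T'\cap A$ gives an index $i\in A$ with $\sigma_i(T)=\sigma_i(T')$. ■
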